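# Incentive-Compatible Network Flow-Control using Edge-Routers Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kelly's primal algorithm maximizes social welfare when sources take prices as given. We show that edge-routers can remove the incentive to do otherwise. Each router sees only the rate and the noisy, delayed price of its own flow. It may hold that flow at a test rate, and it levies a bounded charge per slot. Routers exchange no messages and know neither the network nor any utility. We assume a fixed network, strongly concave utilities, Lipschitz marginal utilities and prices, bounded noise, and bounded delays and update gaps that do not depend on the traffic.**

**A first scheme uses local clocks only. It makes the asynchronous primal algorithm a socially optimal equilibrium for long-run average payoffs, and its charges converge to the Vickrey-Clarke-Groves (VCG) payments. The main scheme further assumes an interior optimum, clocks that agree up to a bounded lag, and restarts on a common calendar. Over whole billing epochs totalling $T$ slots, its expected welfare loss is $O(\ln^{11}T)$. For almost every value of the routers' random seeds, no unilateral strategy gains more than $O(\ln^{11}T)$ in expectation, with a seed-dependent constant. A loss of order $\ln T$ is unavoidable in the worst case, even without incentive constraints.**

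**Keywords:** Network flow-control, Kelly's primal algorithm, asynchronous stochastic approximation, edge-router based rectification, VCG payments.

## I. Introduction

### A. Problem Description

Consider a set $R$ of $N$ sources and a finite set $L$ of links. Source $r$ sends at a rate $x_r\in[0,1]$ over the links $L_r$. Link $l$ carries the sources $R^l$, has load $y_l=\sum_{s\in R^l}x_s$, and quotes the price $p_l(y_l)$. As in [1], the social welfare and the route prices are

$$V(x)=\sum_{r\in R}U_r(x_r)-\sum_{l\in L}\int_0^{y_l}p_l(y)\,dy,\qquad q_r(x)=\sum_{l\in L_r}p_l(y_l).\tag{1}$$

*Assumption 1:* Each $U_r$ is non-decreasing and $\mu$-strongly concave, with $U_r(0)=0$. Each $p_l$ is non-negative and non-decreasing. The functions $U_r'$ and $p_l$ are Lipschitz.

Thus $V$ has a unique maximizer $x^*$ in $[0,1]^N$. Abdulla and Bhatnagar [2] compute it by asynchronous stochastic approximation, and we use a slotted form of their model. Source $r$ receives feedback in certain slots, called its *ticks*. The feedback in slot $t$ is a noisy version $\hat q_r(t)$ of the delayed price

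$$\tilde q_r(t)=\sum_{l\in L_r}p_l\Big(\sum_{s\in R^l}x_s\big(t-\tau^l_{s,r}(t)\big)\Big).$$

At a tick, the source performs the update

$$x_r(t+1)=\Pi\big(x_r(t)+\kappa\,(U_r'(x_r(t))-\hat q_r(t))\big),\tag{2}$$

where $\Pi$ clips to $[0,1]$ and $\kappa$ is a tapering stepsize. Rates are initially zero.

*Assumption 2:* Ticks and delays are arbitrary but fixed in advance. For some $d\ge1$, all delays lie in $\{0,\dots,d\}$ and every source has a tick in any $d$ consecutive slots.

*Assumption 3:* We have $\hat q_r(t)=F_r(\tilde q_r(t),\omega_r(t))\in[0,Q]$, where the $\omega_r(t)$ are i.i.d. and $EF_r(q,\omega_r(t))=q$.

Random packet marking satisfies Assumption 3.

A self-interested source has no reason to run (2) with its true utility. The remedy studied in [2], following [3], is an edge-router that makes a flow conform to a *declared* utility. This leaves the source free to make a false declaration. Charging the congestion price does not suffice either, because a source can lower that price by restraining its demand. Such behaviour can waste a quarter of the welfare in the bidding model of [4], and an arbitrarily large fraction when sources choose rates [5].

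VCG payments restore efficiency, but the implementations known to us need more information than an edge-router has. In [6] and [7], a manager collects all bids and knows the network. The distributed versions in [8] and [9] rely on reports from the other participants. The incentive results of [10] use queueing disciplines inside the network. Noise adds a further difficulty. In the centralized bandit model of [15], learning both the allocation and the VCG payments has regret of order $T^{2/3}$. Smaller regret is compatible with truthfulness in centrally run auctions with one-parameter bidders [13].

We ask whether isolated edge-routers can make honest flow-control an equilibrium, and at what cost in welfare.

### B. Proposed Implementation

The router of flow $r$ observes $x_r(t)$ and $\hat q_r(t)$. It can *test* the flow by holding its rate at a chosen value, shaping or padding the traffic as necessary. It also levies a charge $c_r(t)\in[0,Q]$ for each slot. The payoff of the source in that slot is $U_r(x_r(t))-c_r(t)$. The links are unchanged.

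Outside tests, a source may use any randomized, non-anticipating strategy. It may know the network, all utilities, all ticks and delays, and the entire past, including the random draws already made by the routers. A source that follows the prescribed recursion with its true utility is called *honest*.

Let $z^r(\xi)$ maximize $V$ subject to $x_r=\xi$, and define

$$\pi_r(\xi)=q_r(z^r(\xi)),\qquad P_r(x)=\int_0^x\pi_r(\xi)\,d\xi .$$

So $\pi_r(\xi)$ is the price that router $r$ sees if it holds its flow at $\xi$ and lets the others settle. The map $z^r$ is continuous, and the envelope theorem [17] gives $\frac{d}{d\xi}V(z^r(\xi))=U_r'(\xi)-\pi_r(\xi)$. Hence

$$\phi_r(\xi):=U_r(\xi)-P_r(\xi)=V(z^r(\xi))-V(z^r(0)),\tag{3}$$

and strong concavity gives

$$\phi_r(\xi)\le\phi_r(x_r^*)-\tfrac{\mu}{2}(\xi-x_r^*)^2.\tag{4}$$

By (3), $P_r(x_r^*)$ is the VCG payment of $r$, and it leaves $r$ a non-negative payoff. It is at least $\sum_{l\in L_r}\int_{y_l^*-x_r^*}^{y_l^*}p_l$, because $V(z^r(0))\ge V(0,x^*_{-r})$. Since prices are non-decreasing, the payments together cover the link costs in (1).

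In §II, each router estimates $P_r$ from rare, long tests. This gives an exact equilibrium for long-run average payoffs, with no common clock.

The main result is Theorem 2 in §III. With a loosely synchronized calendar and an interior optimum, the welfare loss is polylogarithmic in the horizon. For almost every seed, so is the gain from deviating. Moreover, any additional harm that a deviator does to the network costs it a proportional amount. The new device is a ladder of tests whose billing error is almost constant near $x_r^*$, and which the source cannot bias.

In §IV, we show that billing the undisturbed recursion (2) cannot work and that logarithmic loss is unavoidable. We also show that accurate estimation of the VCG payments cannot yield Theorem 2.

Several ingredients come from earlier work. Payments obtained by integrating along an adjustment path appear in [11]. Estimation of a payment integral by random sampling appears in [12] and [13], and is applied to bandwidth in [14]. Randomly shifted grids are used in [16] to make statistical estimates reproducible. Having a flow perturb its own rate to learn about its price is suggested by the SPSA scheme of [2].

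Throughout, $C$ denotes a constant that may change from line to line. It depends only on $N$, $|L|$, $d$, $Q$, $\mu$, the Lipschitz constants and $\max_rU_r'(0)$. Neither scheme needs to know these quantities. Norms are Euclidean.

## II. Billing with Local Clocks

An honest source uses (2) with $\kappa=n^{-3/4}$ at its $n$-th tick. This stepsize satisfies the tapering conditions stated in [2]. After a test, the source resumes from the test rate.

Each router divides its own ticks into periods, with $m^4$ ticks in period $m$. Independently, period $m$ is a test with probability $m^{-1/2}$. In its $i$-th test, the router holds the rate at a fresh uniform $\xi_i\in[0,1]$ and records the average feedback $\bar q_i$. After $\nu$ completed tests, it posts the tariff

$$\hat P_r(x)=\frac1\nu\sum_{i=1}^{\nu}\bar q_i\,I_{\{\xi_i\le x\}}$$

and charges $c_r(t)=\hat P_r(x_r(t))$. The tariff is zero until the first test is complete.

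### A. Convergence Analysis

*Lemma 1:* Almost surely, for each $\delta>0$ there are finite $A$ and $t_1$ with the following property. Let $t\ge t_1$. Suppose that throughout $[t-At^{3/4},t]$ the sources in a set $S$ follow (2) and the remaining rates are constant. Then $\|x(t)-z\|\le\delta$, where $z$ maximizes $V$ subject to those constant rates.

*Proof:* For every source, the series $\sum\kappa(\hat q-\tilde q)$ over its ticks is an $L^2$-bounded martingale. We work on the event that all these series converge.

Fix $h\in(0,1)$ and consider a window of $\lfloor ht^{3/4}\rfloor$ slots in the interval. Let $x$ be its initial state and put $g=\nabla V(x)$. For large $t$, the stepsizes of each $s\in S$ in the window have a sum $\Gamma_s\in[h/C,Ch]$. All rates therefore move by at most $Ch$. It follows that the partial sums of the unclipped increments of $s$ differ from those of $\kappa g_s$ by at most $Ch^2$. Here we use that the noise and the first $d$ slots contribute $o(1)$.

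Iterating the inequality $\Pi(a)-\Pi(a')\le(a-a')^+$ in both directions shows that the final state $x'$ satisfies

$$|x_s'-\Pi(x_s+\Gamma_sg_s)|\le Ch^2.$$

Put $H=V(z)-V(x)\le C$. By concavity, some $s\in S$ has $g_s(z_s-x_s)\ge H/N$. For this $s$,

$$g_s\big(\Pi(x_s+\Gamma_sg_s)-x_s\big)\ge\min\{\Gamma_sg_s^2,\ g_s(z_s-x_s)\}\ge hH^2/C.$$

The left side is non-negative for every other source in $S$. Since $\nabla V$ is Lipschitz,

$$V(z)-V(x')\le H-hH^2/C+Ch^2.$$

Thus the gap falls by at least $h^2$ per window while it exceeds $C\sqrt h$, and it never rises by more than $Ch^2$. After $C/h^2$ windows it is at most $C\sqrt h$. Choose $h$ small, take $A=C/h$, and use strong concavity. □

*Theorem 1:* Let Assumptions 1–3 hold.

*a)* If all sources are honest, then almost surely $\frac1T\sum_{t\le T}\|x(t)-x^*\|\to0$. The average charge of $r$ tends to $P_r(x_r^*)$, and its average payoff tends to $\phi_r(x_r^*)$.

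*b)* If all sources other than $r$ are honest, then under every strategy the limit superior of the average payoff of $r$ is almost surely at most $\phi_r(x_r^*)$.

*Proof:* We first show that $\hat P_r\to P_r$ uniformly, whatever $r$ does.

By the strong law, the number of tests in the first $m$ periods is asymptotic to $2\sqrt m$. Period $m$ occurs at a time of order $m^5$ and has a length of order $m^4$. It therefore meets at most $C$ periods of other routers, all of index at least $m/C$. The probability that it is a test and overlaps another router's test is at most $C/m$. Since $\sum m^{-3/2}<\infty$, Kronecker's lemma shows that only $o(\sqrt m)$ of the first $m$ periods are such overlapping tests.

Along the remaining tests, $\bar q_i-\pi_r(\xi_i)\to0$. Indeed, a test at time $t$ has order $t^{4/5}$ ticks, and Lemma 1 applies after $O(t^{3/4})$ slots. The average noise in a period tends to zero by Azuma's inequality and the Borel-Cantelli lemma.

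The strong law for the $\xi_i$ now gives $\hat P_r(x)\to P_r(x)$ at all rational $x$. These functions are monotone and $P_r$ is continuous, so the convergence is uniform. Part *b)* follows from (4).

Up to time $T$ there are $O(T^{1/10})$ tests, each of length $O(T^{4/5})$. The tests and the $O(T^{3/4})$ slots following each of them occupy $o(T)$ slots. When all sources are honest, Lemma 1 with $S=R$ applies to every other sufficiently late slot. This proves *a)*. □

In the setting of [2], each source declares a utility and its router enforces it. Suppose that the routers do so by running (2) themselves, and that declarations must satisfy Assumption 1.

*Corollary 1:* For long-run average payoffs, truthful declaration is a dominant strategy. Every pure Nash equilibrium in declarations yields the allocation $x^*$.

*Proof:* Let $x'$ be the optimum for the declared utilities. By Theorem 1, source $r$ earns $\phi_r(x_r')$, with $P_r$ computed from the other declarations. By (4), truth maximizes this payoff. In an equilibrium, each $x_r'$ must therefore maximize $\phi_r$. Since $\phi_r'(x_r')=U_r'(x_r')-q_r(x')$, the point $x'$ satisfies the optimality conditions for the true $V$. □

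## III. Billing at Polylogarithmic Cost

Tests far from $x_r^*$ are expensive, so they must now be short, and short tests are biased. Suppose that the expected tariff is $P_r+\beta$. A constant $\beta$ does not affect incentives. In view of (4), it suffices that $\beta(x)-\beta(x_r^*)$ be small compared with $(x-x_r^*)^2$, and that the source be unable to change the function $\beta$. A ladder of tests will give the first property, and restarts will give the second.

*Assumption 4:* Source $r$ and its router have a clock that reads $t-\varsigma_r$ in slot $t$, for an unknown constant $\varsigma_r\in\{0,\dots,d\}$. Also, $\nabla V(x^*)=0$.

### A. The Calendar and the Ladder

Fix a parameter $\Lambda\ge1$ and put $\lambda_k=\lceil\Lambda k^{9/8}\rceil$. We write $\lambda$ when $k$ is clear. The calendar consists of *epochs* $k=1,2,\dots$. Epoch $k$ has $\lambda$ *blocks*. For each level $j=0,\dots,k$, every block contains $\lambda$ *sessions* of $n_j=\lambda^74^j$ slots. The epoch length $M_k$ satisfies

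$$M_k=\lambda_k^9(4^{k+1}-1)/3,\qquad M_{k+1}\le CM_k .$$

Since $k\le\lambda$, we also have $\ln n_j\le9\lambda$. Each source and router follows the calendar by its own clock. The *age* of a slot is its position in the current session by that clock.

An honest source resets its rate to zero at the start of every session and ignores feedback for $\lambda$ slots. At a tick of age $u>\lambda$, it applies (2) with

$$\kappa=\lambda(u-u')/u .$$

Here $u'$ is the age of its previous update, or $\lambda$ for the first update. For evenly spaced ticks this is a harmonic stepsize.

The *seed* of router $r$ consists of an offset $\theta_r$, uniform on $[0,1)$, and labels $\ell_{r,k}$, uniform on $\{1,\dots,\lambda_k\}$. All are independent, and they may be revealed to the sources at the outset. Define the nested grids $G_{r,j}=\theta_r+2^{-j}\mathbb Z$. In epoch $k$, the *ladder* to a rate $x$ is

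$$a_0(x)=0,\qquad a_j(x)=\max\{a\in G_{r,j}\cup\{0\}:a\le x\}\quad(1\le j\le k),\qquad a_{k+1}(x)=x.$$

Its $j$-th *rung* is the interval $[a_j(x),a_{j+1}(x)]$, which lies in $[x-2^{-j},x]$.

In epoch $k\ge2$, router $r$ computes the bill for epoch $k-1$ as follows.

1. It draws a uniform slot of epoch $k-1$. Let $\hat x_r$ be the rate of its flow in that slot.
2. It tests the flow in every session of block $\ell_{r,k}$. In a level-$j$ session, it holds the rate at a fresh uniform point of the $j$-th rung of the ladder to $\hat x_r$.
3. It takes as the *reading* of a session the average feedback over the ticks with ages in $(\lambda,n_j-\lambda]$, or zero if there are none. Let $\bar q_j$ be the mean of the $\lambda$ readings at level $j$.
4. For every slot of epoch $k-1$, including test slots, it charges
$$c_{r,k-1}=\sum_{j=0}^k\big(a_{j+1}(\hat x_r)-a_j(\hat x_r)\big)\bar q_j\in[0,Q].$$

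Longer tests are thus made closer to $\hat x_r$.

For the rest of §III, expectations are conditional on the seeds. For a horizon of $K$ epochs, put

$$T=\sum_{k\le K}M_k,\qquad B=\Lambda^8\ln^{11}T,\qquad Y=\sum_{t\le T}E(x_r(t)-x_r^*)^2 .$$

Since $K\le\ln T$, we have $\sum_{k\le K}k\lambda_k^8\le CB$. Let $\lambda^*\ge\max(2d,2/\mu)$ be a sufficiently large constant, with the same dependence as $C$.

### B. Convergence Analysis

For a session with calendar slots $(b,b+n]$, call $(b+d,b+n]$ its *core*. In the core, every clock indicates this session.

*Lemma 2:* Consider a session with $\lambda\ge\max(2d,2/\mu)$ in which the sources in $S$ are honest and untested. Let $z\in[0,1]^N$ be a fixed point that maximizes $V$ over the coordinates in $S$. Put $w(t)=\|x_{R\setminus S}(t)-z_{R\setminus S}\|$. Then

$$\sum_{t=b+1}^{b+n}E\|x(t)-z\|^2\le C\lambda^2+C\sum_{t\in\mathrm{core}}Ew(t)^2 .$$

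*Proof:* We adapt the telescoping argument of [18]. Fix $s\in S$. Let $u_1<u_2<\cdots$ be the ages of its updates, and put $u_0=\lambda$ and $\Delta_i=u_i-u_{i-1}\le d$. Let $x_s[i]$ be its rate in the $\Delta_i$ slots ending with the $i$-th update, and let $\hat q_s[i]$ be the feedback used in that update. Put $D_i=(x_s[i]-z_s)^2$. Since $\Pi$ is non-expansive,

$$\Delta_i(z_s-x_s[i])\big(U_s'(x_s[i])-\hat q_s[i]\big)\le\frac{u_i}{2\lambda}(D_i-D_{i+1})+\frac{C\lambda\Delta_i}{u_i}.\tag{5}$$

The right sides sum to at most $\frac12+\frac1{2\lambda}\sum_i\Delta_iD_i+C\lambda\ln n$. On the left, taking expectations replaces $\hat q$ by $\tilde q$. We regard each term with weight $\Delta_i$ as a sum over its $\Delta_i$ slots.

Let $I=(b+\lambda+2d,\ b+n-d]$. The slots outside $I$ contribute at most $C\lambda$ in absolute value to any of these sums. For $t\in I$, the next update of $s$ uses only rates from $[t-d,t+d]$, which lies in the core. In that range the rates in $S$ move by at most $C\lambda/(t-b)$. Hence the delayed price differs from $q_s(\bar x(t))$, where $\bar x(t)=(x_S(t),z_{R\setminus S})$, by at most

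$$\frac{C\lambda}{t-b}+C\sum_{|t'-t|\le d}w(t').$$

Put $e(t)=\|x_S(t)-z_S\|$. Strong concavity and the optimality of $z$ give

$$\sum_{s\in S}(z_s-x_s(t))\,\partial_sV(\bar x(t))\ge\mu e(t)^2.$$

Summing (5) over $i$ and $s$, we obtain

$$\Big(\mu-\frac1{2\lambda}\Big)\sum_{t\in I}Ee(t)^2\le C\lambda\ln n+C\sum_{t\in I}\sum_{|t'-t|\le d}E[e(t)w(t')].$$

By Young's inequality, the last term is at most $\frac\mu4\sum_IEe^2+C\sum_{\mathrm{core}}Ew^2$. The claim follows from $1/(2\lambda)\le\mu/4$, $\ln n\le9\lambda$ and $\|x-z\|^2=e^2+w^2$. □

*Lemma 3:* For every value of the seeds, if all sources other than $r$ are honest, then

$$\sum_{t\le T}E\|x(t)-x^*\|^2\le C(B+Y).$$

If $r$ is honest as well, the sum is at most $CB$.

*Proof:* Let $Z_k$ be the part of this sum in epoch $k$, with $Z_0=0$. Let $Y_k$ be the corresponding part of $Y$, or zero if $r$ is honest. Suppose that $\lambda_k\ge\lambda^*$, and apply Lemma 2 to every session of the epoch with $z=x^*$. The first terms of the bounds add up to at most $Ck\lambda^4$.

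A level-$j$ test of source $s$ uses a rate $\xi$ with

$$(\xi-x_s^*)^2\le2\cdot4^{-j}+2(\hat x_s-x_s^*)^2.$$

Since $n_j4^{-j}=\lambda^7$, the terms $4^{-j}$ contribute at most $Ck\lambda^8$ over the epoch. Each router tests for $M_k/\lambda$ slots. For $k\ge2$, allowing for the clock lags,

$$\sum_sE(\hat x_s-x_s^*)^2\le(Z_{k-1}+Nd)/M_{k-1}.$$

There are no tests in epoch 1. Therefore

$$Z_k\le Ck\lambda_k^8+CY_k+(C/\lambda_k)Z_{k-1}.$$

For $\lambda^*$ large enough, the last coefficient is at most $1/2$. The epochs with $\lambda_k<\lambda^*$ have $k<\lambda^*$, so their total length is at most $C$. Summing over $k$ completes the proof. □

### C. Incentive Analysis

Call epoch $k$ *good* if $\lambda_k\ge\lambda^*$, the labels $\ell_{r,k}$, $r\in R$, are distinct, and

$$\operatorname{dist}(x_r^*,G_{r,j})\ge2^{-j}/\lambda_k\qquad\text{for all }r\in R,\ 1\le j\le k.\tag{6}$$

Let $T_0$ be the total length of the epochs up to and including the last one that is not good. Set $T_0=0$ if all epochs are good. For a given network, $T_0$ is a function of the seeds only.

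*Lemma 4:* Over the choice of seeds, $T_0$ is almost surely finite and $\Pr(T_0>0)\le C/\Lambda$.

*Proof:* Fix $k_0$ with $\lambda_{k_0}\ge\lambda^*$. Two labels coincide in some epoch $k\ge k_0$ with probability at most $N^2\sum_{k\ge k_0}1/\lambda_k$. For given $r$ and $j$, if (6) fails in some epoch $k\ge k_0$, then it fails in epoch $\max(j,k_0)$. This has probability at most $2/\lambda_{\max(j,k_0)}$. These bounds sum to at most $C/(\Lambda k_0^{1/8})$.

Letting $k_0\to\infty$ proves finiteness. If $\Lambda\ge\lambda^*$, the second claim follows with $k_0=1$. Otherwise it holds trivially for $C\ge\lambda^*$. □

The next lemma is the key step.

*Lemma 5:* Let epoch $k\ge2$ be good, and let all sources other than $r$ be honest. There is a function $\beta_k$, the same for every strategy of $r$, such that

$$E[c_{r,k-1}\mid\hat x_r]=P_r(\hat x_r)+\beta_k(\hat x_r),\qquad \operatorname{Var}(c_{r,k-1}\mid\hat x_r)\le Q^2/\lambda_k .$$

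With $\epsilon_k=C\lambda_k^{-5/2}$, it satisfies $|\beta_k|\le\epsilon_k$ and

$$|\beta_k(x)-\beta_k(x_r^*)|\le\tfrac\mu4(x-x_r^*)^2+\epsilon_k4^{-k}\qquad\text{for all }x\in[0,1].\tag{7}$$

*Proof:* Consider a level-$j$ test of $r$ at rate $\xi$, in the session $(b,b+n_j]$. Since the labels are distinct, every other source is untested and enters the core at rate zero. Its updates occur after slot $b+\lambda\ge b+2d$, so their feedback involves no rate from before the core. By induction on time, all rates in the core are functions of $\xi$ and of the noise variables in the core.

The reading involves only core slots, so it is also such a function. This function does not depend on the strategy of $r$. Moreover, the noise in the core is independent of $\hat x_r$ and $\xi$, and different sessions have disjoint cores. Given $\hat x_r$, the readings are therefore independent. They lie in $[0,Q]$ and the rung lengths sum to at most one, which gives the variance bound.

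Now fix $\xi$ and apply Lemma 2 with $S=R\setminus\{r\}$ and $z=z^r(\xi)$. Here $w=0$ in the core. The reading averages at least $n_j/(2d)$ observations. By the Lipschitz property and the Cauchy-Schwarz inequality, its mean differs from $\pi_r(\xi)$ by at most

$$\frac C{n_j}\sum_{t\in\mathrm{core}}E\|x(t)-z\|\le C\sqrt{\lambda^2/n_j}=\epsilon_k2^{-j}.$$

Let $\gamma_j(\xi)$ be this bias, averaged over the $\lambda$ tests at level $j$. The formula for the mean charge then holds with

$$\beta_k(x)=\sum_{j=0}^k\int_{a_j(x)}^{a_{j+1}(x)}\gamma_j(\xi)\,d\xi,\qquad|\gamma_j|\le\epsilon_k2^{-j}.$$

In particular, $|\beta_k|\le\epsilon_k$, and the $j$-th integral is at most $\epsilon_k4^{-j}$ in absolute value.

To prove (7), first suppose that $a_j(x)=a_j(x_r^*)$ for all $j\le k$. Only the upper end of the last rung differs, so

$$|\beta_k(x)-\beta_k(x_r^*)|\le\epsilon_k2^{-k}|x-x_r^*|\le\epsilon_k4^{-k}+\epsilon_k(x-x_r^*)^2 .$$

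Otherwise, let $i\le k$ be the first index with $a_i(x)\ne a_i(x_r^*)$. The larger of these two numbers belongs to $G_{r,i}$ and lies between $x$ and $x_r^*$. By (6), $|x-x_r^*|\ge2^{-i}/\lambda$. The rungs with $j\le i-2$ are common to the two ladders, and their errors cancel exactly. Hence

$$|\beta_k(x)-\beta_k(x_r^*)|\le2\epsilon_k\sum_{j\ge i-1}4^{-j}\le11\epsilon_k4^{-i}\le11\epsilon_k\lambda^2(x-x_r^*)^2 .$$

Finally, $11\epsilon_k\lambda^2=11C\lambda^{-1/2}\le\mu/4$ when $\lambda^*$ is large enough. This proves (7) in both cases. □

Let $J$ be the expected total payoff of $r$ in its first $K$ epochs, net of the bills for those epochs. Let $J^\circ$ be its value when all sources are honest. Define the welfare loss

$$\mathcal R(T)=\sum_{t\le T}E\big[V(x^*)-V(x(t))\big].$$

*Theorem 2:* Let Assumptions 1–4 hold, and fix seeds with $T_0<\infty$. By Lemma 4, almost all seeds qualify, and $T_0=0$ with probability at least $1-C/\Lambda$. The following hold for every number $K$ of epochs.

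*a)* If all sources are honest, then
$$\mathcal R(T)\le C\Lambda^8\ln^{11}T.$$
Also, $c_{r,k}\to P_r(x_r^*)$ almost surely as $k\to\infty$, for every $r$.

*b)* If all sources other than $r$ are honest, then every strategy of $r$ satisfies
$$J-J^\circ\le C\big(T_0+\Lambda^8\ln^{11}T\big)-\frac\mu4\sum_{t\le T}E(x_r(t)-x_r^*)^2 .$$

*c)* Under any such strategy,
$$\mathcal R(T)\le C\big(T_0+\Lambda^8\ln^{11}T\big)+C(J^\circ-J)^+ .$$

*Proof:* Since $\nabla V(x^*)=0$ and $\nabla V$ is Lipschitz,

$$V(x^*)-V(x)\le C\|x-x^*\|^2.\tag{8}$$

Lemma 3 now gives the loss bound in *a)*. It also shows that $E(\hat x_r-x_r^*)^2$ is summable over the epochs, since $M_k\ge4^k$. Thus $\hat x_r\to x_r^*$ almost surely. The variances in Lemma 5 are summable and $\epsilon_k\to0$, so the charges converge as claimed.

For *b)*, consider an epoch $k\le K$ that begins after $T_0$. The slot defining $\hat x_r$ is drawn uniformly once that epoch has ended. By Lemma 5, the expected payoff for the epoch is therefore

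$$\sum_tE\big[\phi_r(x_r(t))-\beta_{k+1}(x_r(t))\big],\tag{9}$$

where $t$ ranges over its slots. Let $J^*$ be the sum of $M_k[\phi_r(x_r^*)-\beta_{k+1}(x_r^*)]$ over these epochs. This number does not depend on the strategy of $r$.

The earlier epochs and the clock lag change the payoff and $Y$ by at most $C(T_0+1)$. Also, $\sum_{k\le K}M_k\epsilon_{k+1}4^{-k-1}\le CB$. Applying (4) and (7) to each term of (9) gives

$$J\le J^*-\tfrac\mu4Y+C(T_0+B).$$

For a bound in the other direction, (3) and (8) give $\phi_r(\xi)\ge\phi_r(x_r^*)-C(\xi-x_r^*)^2$, because $V(z^r(\xi))\ge V(\xi,x^*_{-r})$. Under honest play, $Y\le CB$ by Lemma 3. Hence (7) and (9) give

$$J^\circ\ge J^*-C(T_0+B).$$

Subtracting proves *b)*. Part *b)* implies $Y\le C(T_0+B)+C(J^\circ-J)^+$. Inserting this in Lemma 3 and using (8) proves *c)*. □

Part *c)* is a rectification guarantee that needs no declared utility. A source that does at least as well as an honest one cannot move the network appreciably away from the optimum. If the routers run the recursion for declared utilities, they also perform the restarts. Part *b)* then bounds the gain from any false declaration, provided the assumptions hold for $U_r$ together with the other declarations.

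The theorem has some qualifications. The incentive bounds are conditional on the seeds. On the exceptional event $T_0$ can be very large, and we claim no polylogarithmic bound after averaging over seeds. The bounds concern expected payoffs and a single deviator. Assumption 2 excludes delays that a source can influence. The constants and the exponent 11 have not been optimized.

## IV. Lower Bounds

In this section there is one source and one link, with a tick in every slot and no delay. We first show that a router which only observes and bills cannot make (2) incentive compatible.

*Proposition 1:* Suppose there is no noise and there are no tests. Let the source run (2), with the stepsizes of §II, for a utility $U_\alpha(x)=\alpha x-x^2/2$, where $1\le\alpha\le3/2$. Consider any billing rule based on the observed rates and prices that has a finite long-run expected average charge on every such run. Then there is a price function satisfying Assumption 1 for which some type $\alpha$ gains a positive amount per slot by imitating another type.

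*Proof:* Suppose not, and fix a price function $p$. By Lemma 1, the run of type $\alpha$ converges to its optimum $x_\alpha$. Let $c_\alpha$ be its average charge. Since imitation is unprofitable, the envelope theorem shows that $U_\alpha(x_\alpha)-c_\alpha$ has derivative $x_\alpha$ in $\alpha$. The optimal welfare has the same derivative. Hence $c_\alpha-\int_0^{x_\alpha}p$ is constant in $\alpha$.

Take $p(y)=y$. Then

$$c_{3/2}-c_1=\int_{1/2}^{3/4}p(y)\,dy .$$

The runs for $\alpha=1$ and $\alpha=3/2$ converge to $1/2$ and $3/4$. Both therefore avoid some open subinterval of $(1/2,3/4)$. Raise $p$ slightly there, keeping it increasing and Lipschitz. The two runs and their charges are unchanged, while the integral increases. The displayed identity must also hold for the new $p$, which is a contradiction. □

The next bounds apply to every algorithm, including centralized ones.

*Proposition 2:* Let $U(x)=x-x^2/2$, and let the feedback be a Bernoulli mark with mean $p(x(t))$, where $p$ is unknown. There is an absolute constant $c>0$ such that every algorithm satisfies the following for all $T\ge2$.

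*a)* For some non-decreasing, 1-Lipschitz $p$, we have $\mathcal R(T)\ge c\ln T$.

*b)* Suppose that $\mathcal R(T)\le\rho$ for all such $p$, where $\rho\ge1$. Then every estimate of the per-slot VCG payment made by time $T$ has expected absolute error at least $c/\sqrt\rho$ for some such $p$.

*Proof:* Put $p_0(y)=1/4+y/2$.

For *a)*, take $p=p_0+\eta$ with $|\eta|\le1/8$. Then $x^*=1/2-2\eta/3$, and a slot at rate $x$ loses $\frac34(x-x^*)^2$. Each mark carries Fisher information at most 10 about $\eta$. Fix a smooth prior on $\eta$ that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality [19], every estimate of $\eta$ from $t$ marks has Bayes mean-square error at least $1/(10t+I_0)$. Each rate defines such an estimate, and summing over $t$ proves *a)*.

For *b)*, let $\psi$ be the tent function with slopes $\pm1$ and support $[0,1/4]$. Put $p_1=p_0+\eta\psi$ with $\eta=1/(2\sqrt\rho)$. Both price functions have $x^*=1/2$, and their VCG payments $\int_0^{1/2}p$ differ by $\eta/64$.

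Under $p_0$, a slot with $x\le1/4$ loses at least $3/64$. The expected number of such slots is thus at most $22\rho$. Each contributes at most $\eta^2/12$ to the relative entropy between the two laws of the observations, and other slots contribute nothing. The relative entropy is therefore at most $1/2$. By Pinsker's inequality, so is the total variation distance. Under one of the two laws, the expected error is then at least $\eta/256$. □

The direct route to approximate incentive compatibility bounds the gain from deviating by $T$ times the error in the estimated tariff. By Proposition 2*b)*, the resulting bound on loss plus gain is at least $\rho+cT/\sqrt\rho$, which is of order at least $T^{2/3}$. Theorem 2 avoids this barrier because the errors on the coarse rungs cancel between nearby rates. By Proposition 2*a)*, its welfare loss is optimal up to the power of the logarithm.

## References

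[1] F. Kelly, A. Maulloo, and D. Tan, "Rate control in communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.

[2] M. S. Abdulla and S. Bhatnagar, "Network flow-control using asynchronous stochastic approximation," in *Proceedings of IEEE CDC*, 2007.

[3] X. Fan, K. Chandrayana, M. Arcak, S. Kalyanaraman, and J. Wen, "A two-time-scale design for edge-based detection and rectification of uncooperative flows," *IEEE/ACM Transactions on Networking*, vol. 14, 2006.

[4] R. Johari and J. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Mathematics of Operations Research*, vol. 29, 2004.

[5] R. Johari and J. Tsitsiklis, "A scalable network resource allocation mechanism with bounded efficiency loss," *IEEE Journal on Selected Areas in Communications*, vol. 24, 2006.

[6] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: adapting VCG mechanisms to one-dimensional signals," *IEEE Journal on Selected Areas in Communications*, vol. 25, 2007.

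[7] R. Johari and J. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Operations Research*, vol. 57, 2009.

[8] D. Parkes and J. Shneidman, "Distributed implementations of Vickrey-Clarke-Groves mechanisms," in *Proceedings of AAMAS*, 2004.

[9] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," *IEEE Transactions on Control of Network Systems*, vol. 4, 2017.

[10] P. B. Godfrey, M. Schapira, A. Zohar, and S. Shenker, "Incentive compatibility and dynamics of congestion control," in *Proceedings of ACM SIGMETRICS*, 2010.

[11] L. Ausubel, "An efficient dynamic auction for heterogeneous commodities," *American Economic Review*, vol. 96, 2006.

[12] A. Archer, C. Papadimitriou, K. Talwar, and É. Tardos, "An approximate truthful mechanism for combinatorial auctions with single parameter agents," in *Proceedings of ACM-SIAM SODA*, 2003.

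[13] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *Journal of the ACM*, vol. 62, 2015.

[14] V. Shnayder, D. Parkes, V. Kawadia, and J. Hoon, "Truthful prioritization for dynamic bandwidth sharing," in *Proceedings of ACM MobiHoc*, 2014.

[15] K. Kandasamy, J. Gonzalez, M. Jordan, and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," *Journal of Machine Learning Research*, vol. 24, 2023.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proceedings of ACM STOC*, 2022.

[17] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, 2002.

[18] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[19] R. Gill and B. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.
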